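\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\bmat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{On Optimal Tridiagonal Laplacians: a Short Proof by Symmetrization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dieci, Elia and Pugliese recently classified the tridiagonal Laplacians, with nonnegative weights, whose spectrum is $\{0,1,\dots,1\}$, and determined their Jordan structure. We give a simpler proof of both results. It rests on two observations: (i) symmetrization turns $I-L$ into a rank-one projector, and a tridiagonal rank-one projector involves at most two adjacent nodes; (ii) a Jordan basis can be written down explicitly. Symmetrization also extends the classification to all nonnegatively weighted networks with no directed cycle of length three.
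\end{abstract}

\section{Introduction}
Consider $N\ge2$ identical agents with diffusive coupling,
\begin{equation}\label{Network}
\dot x_i=f(x_i)+\sum_{j\ne i}a_{ij}E(x_j-x_i),\quad i=1,\dots,N,
\end{equation}
where $x_i\in\R^n$, $E\in\R^{n\times n}$, and $a_{ij}\ge0$. The {\sl Laplacian} of the network is the matrix $L\in\R^{N\times N}$ with off-diagonal entries $-a_{ij}$ and zero row sums. It need not be symmetric. We list its eigenvalues, with algebraic multiplicity, as $\lambda_1=0,\lambda_2,\dots,\lambda_N$.

\subsection{The MSF}
The Master Stability Function (MSF) of Pecora and Carroll \cite{PC} tests the transversal stability of a synchronous solution of \eqref{Network} by asking whether $\lambda_2,\dots,\lambda_N$ lie in a region of the complex plane that does not depend on $L$. This favors tightly clustered eigenvalues. Accordingly, Nishikawa and Motter \cite{NM2006,NM2010} call a network {\sl optimal} if $\lambda_2=\dots=\lambda_N>0$. After rescaling, this says that $L$ has spectrum $\{0,1,\dots,1\}$.

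\subsection{The transient}
Optimal Laplacians are often not diagonalizable, and large Jordan blocks can delay synchronization; see \cite{NM2006,FishSun,DEP}. For a given graph, one therefore wants to know all the optimal Laplacians and the sizes of their Jordan blocks.

For tridiagonal $L$, this is the main result of Dieci, Elia and Pugliese \cite[Theorems 1 and 2]{DEP}. They combine expansions of $\tr L$ and $\tr L^2$ into a vanishing sum of nonnegative terms, and then distinguish three cases. To find the block sizes, they compute all the powers of $I-L$ and their ranks.

In Section \ref{Trid} we prove both theorems without these computations, using only the spectral theorem for symmetric matrices and elementary linear algebra. In Section \ref{NoTri} we apply the same idea to networks with no directed triangles. We do not revisit the results of \cite{DEP} on wider bands.

\section{Tridiagonal Laplacians with spectrum $\{0,1,\dots,1\}$}\label{Trid}
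A tridiagonal Laplacian is determined by weights $p_i,q_i\ge0$, $i=1,\dots,N-1$, through
\begin{equation}\label{eq:L}
L_{i,i+1}=-p_i,\quad L_{i+1,i}=-q_i,\quad L_{ii}=q_{i-1}+p_i,
\end{equation}
where the last formula holds for $i=1,\dots,N$ with $q_0=p_N=0$. For $1\le k\le N-1$ and $0\le t\le1$, the matrix $S_{k,N}(t)$ of \cite{DEP} is the one with weights
\begin{equation}\label{eq:S}
(p_i,q_i)=\begin{cases}
(1,0), & i<k,\\
(t,1-t), & i=k,\\
(0,1), & i>k.
\end{cases}
\end{equation}
Its principal submatrix on the nodes $k,k+1$ is the {\sl core}
\begin{equation*}
C(t)=\bmat{t&-t\\ t-1&1-t},
\end{equation*}
and every other node follows its neighbor on the side of the core. We write $e_1,\dots,e_N$ for the standard basis of $\R^N$, and $\ones$ for their sum.

\begin{theorem}[{\cite[Theorem 1]{DEP}}]\label{thm:class}
A tridiagonal Laplacian $L$ as in \eqref{eq:L} has spectrum $\{0,1,\dots,1\}$ if and only if $L=S_{k,N}(t)$ for some $k\in\{1,\dots,N-1\}$ and $t\in[0,1]$.
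\end{theorem}

\begin{proof}
Let $H$ be the symmetric tridiagonal matrix with the same diagonal as $I-L$ and with $H_{i,i+1}=\sqrt{p_iq_i}$. In the expansion of a tridiagonal determinant, two opposite off-diagonal entries occur only through their product. Hence $H$ and $I-L$ have the same characteristic polynomial. By the spectral theorem, $L$ has spectrum $\{0,1,\dots,1\}$ if and only if
\begin{equation}\label{eq:proj}
H=vv^T\quad\text{for a unit vector }v.
\end{equation}

Suppose that \eqref{eq:proj} holds. Since $v_iv_j=0$ for $|i-j|>1$, the vector $v$ vanishes outside some pair $\{k,k+1\}$. Thus
\begin{equation*}
q_{i-1}+p_i=1\ \ (i\ne k,k+1),\qquad p_iq_i=0\ \ (i\ne k).
\end{equation*}
Starting from $q_0=0$ and $p_N=0$, move inward from both ends:
\begin{align*}
q_{i-1}=0\ &\Rightarrow\ p_i=1\ \Rightarrow\ q_i=0 &&(i<k),\\
p_{i+1}=0\ &\Rightarrow\ q_i=1\ \Rightarrow\ p_i=0 &&(i>k).
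\end{align*}
Finally, $\sum_{i=1}^{N-1}(p_i+q_i)=\tr L=N-1$ gives $p_k+q_k=1$. This is \eqref{eq:S}.

Conversely, if $L=S_{k,N}(t)$, then \eqref{eq:proj} holds with $v=\sqrt{1-t}\,e_k+\sqrt t\,e_{k+1}$.
\end{proof}

\begin{remark}
Symmetrization of tridiagonal matrices is classical, and it is used in \cite{DEP} to show that the eigenvalues of $L$ are real. Our observation is that it also yields the classification. It explains the size of the core as well: a symmetric rank-one matrix with three nonzero rows cannot be tridiagonal. No irreducibility is needed, because we only use that $H$ and $I-L$ have the same spectrum. In general they are not similar.
\end{remark}

We turn to the Jordan blocks. A block of size $0$ is understood to be absent.

\begin{theorem}[{\cite[Theorem 2 and Remark 3]{DEP}}]\label{thm:jordan}
The Jordan blocks of $S_{k,N}(t)$ for the eigenvalue $1$ have sizes
\begin{equation*}
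\begin{array}{lll}
\max\{k,N-k\}, & \min\{k,N-k\}-1, & \text{if }0<t<1,\\
k, & N-k-1, & \text{if }t=1,\\
N-k, & k-1, & \text{if }t=0.
\end{array}
\end{equation*}
In particular, for $0<t<1$ there are two blocks if $2\le k\le N-2$, and a single block of size $N-1$ if $k=1$ or $k=N-1$. The minimum over $k$ of the size of the largest block is $\lceil N/2\rceil$ for $0<t<1$, and $\lfloor N/2\rfloor$ for $t\in\{0,1\}$.
\end{theorem}

\begin{proof}
Numbering the nodes backwards replaces $(k,t)$ by $(N-k,1-t)$ and does not change the claimed sizes. So we may assume that either $t=1$, or $0<t<1$ and $k\ge N-k$.

Let $A=I-S_{k,N}(t)$, and put $e_i=0$ for $i\notin\{1,\dots,N\}$. The columns of $A$ are
\begin{align*}
Ae_i&=e_{i-1}\quad(i<k),\\
Ae_k&=e_{k-1}+(1-t)(e_k+e_{k+1}),\\
Ae_{k+1}&=e_{k+2}+t\,(e_k+e_{k+1}),\\
Ae_i&=e_{i+1}\quad(i>k+1).
\end{align*}
Hence the vectors
\begin{equation*}
u_j=t\,e_{k-j}-(1-t)\,e_{k+1+j},\qquad j\ge0,
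\end{equation*}
satisfy $Au_j=u_{j+1}$, and our assumption gives $u_k=0$. We thus have two chains for $A$,
\begin{equation*}
u_0\mapsto\cdots\mapsto u_{k-1}\mapsto0,\qquad
e_{k+2}\mapsto\cdots\mapsto e_N\mapsto0,
\end{equation*}
of lengths $k$ and $N-k-1$. These $N-1$ vectors are independent: as $t>0$, their first nonzero entries are in distinct positions. Together with $\ones=A\ones$, they form a Jordan basis of $A$. This gives the block sizes. Both minima follow by balancing the two sizes, with $k=\lceil N/2\rceil$ for $0<t<1$ and $k=\lfloor N/2\rfloor$ for $t=1$.
\end{proof}

\begin{remark}
In \cite[Theorem 2]{DEP}, the condition $0<t<1$ is written only for the assertion about two blocks, and the endpoints are discussed in a separate remark. The condition must be understood in the other assertions too. For instance, for $N\ge3$ the matrix $S_{1,N}(1)$ has two blocks for the eigenvalue $1$, of sizes $1$ and $N-2$.
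\end{remark}

\section{Laplacians with spectrum $\{0,1,\dots,1\}$ and no directed triangles}\label{NoTri}
The bound on the size of the core in Theorem \ref{thm:class} comes from the fact that a path has no three mutually adjacent nodes. This suggests an extension, which is not needed for the proofs above. We say that $L$ has {\sl no directed triangles} if $L_{ij}L_{jl}L_{li}=0$ for all distinct $i,j,l$. This holds for any choice of weights on a tree, on a rectangular grid, or on a ring with $N\ge4$.

\begin{theorem}\label{thm:notri}
Let $L$ be a Laplacian with nonnegative weights and no directed triangles. Then $L$ has spectrum $\{0,1,\dots,1\}$ if and only if the nodes can be numbered so that
\begin{equation}\label{eq:block}
L=\bmat{C&0\\ *&U},
\end{equation}
where $U$ is lower triangular with unit diagonal (possibly empty), and either $C=[0]$ or $C=C(t)$ with $0<t<1$.
\end{theorem}

\begin{proof}
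Suppose that $L$ has this spectrum, and let $A=I-L$, so that $\tr A^m=1$ for all $m\ge1$. Define the symmetric matrix $H$ by $H_{ii}=A_{ii}$ and $H_{ij}=\sqrt{A_{ij}A_{ji}}$ for $i\ne j$. For all $i,j,l$,
\begin{equation*}
H_{ij}H_{ji}=A_{ij}A_{ji},\qquad H_{ij}H_{jl}H_{li}=A_{ij}A_{jl}A_{li}.
\end{equation*}
Indeed, the second identity follows from the first if two indices coincide, and otherwise both sides vanish. Summing over the indices, we find that the real eigenvalues $\mu_i$ of $H$ satisfy $\sum\mu_i^2=\sum\mu_i^3=1$. Hence $\mu_i\le1$ and $\sum\mu_i^2(1-\mu_i)=0$, so one $\mu_i$ is $1$ and the others are $0$. That is, \eqref{eq:proj} holds again.

Let $R=\{i:v_i\ne0\}$. Three nodes of $R$ would form a directed triangle, so $|R|\le2$. Since $A_{ii}=v_i^2$, the matrix $A$ is nonnegative, and its principal submatrix $A_R$ on $R$ is positive. Being of size at most two, $A_R$ has the same spectrum as $H_R$, namely $\{1\}$ or $\{1,0\}$. Therefore
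\begin{equation}\label{eq:walks}
\tr\,(A_R)^m=1=\tr A^m,\qquad m\ge1.
\end{equation}

Consider walks made of steps $i\to j$ with $A_{ij}>0$. The trace of $A^m$ is the total weight of the closed walks of length $m$, so by \eqref{eq:walks} every closed walk stays in $R$. Since $A\ones=\ones$, a walk from any node can be continued until it repeats a node, and so it reaches $R$. As $A_R$ is positive, a step out of $R$ would then lie on a closed walk. Hence there is no such step.

Now number the nodes of $R$ first. The other nodes lie on no closed walk, so we can number them in such a way that each step from them lowers the index. This gives \eqref{eq:block} with $C=I-A_R$. This block has zero row sums, negative off-diagonal entries and trace $|R|-1$, so it has the stated form.

The converse follows by reading the spectrum off the diagonal blocks of \eqref{eq:block}.
\end{proof}

\begin{remark}
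The hypothesis on triangles cannot be dropped. The Laplacian $I_3-\frac13\ones\ones^T$ has spectrum $\{0,1,1\}$ and no zero entry, so it is not of the form \eqref{eq:block}.
\end{remark}

\begin{remark}
The networks \eqref{eq:block} with $C=[0]$ are the hierarchical networks that Nishikawa and Motter proved to be optimal in \cite{NM2006}. A related converse is due to Bauer \cite[Theorem 5.1]{Bauer}: a {\sl normalized} Laplacian with nonnegative weights has all its eigenvalues in $\{0,1\}$ exactly when the graph is acyclic. Two devices in the proof above are borrowed. The matrix $H$ is the geometric symmetrization used by Schwenk \cite{Schwenk} to bound spectral radii, and the test $\tr H^2=\tr H^3=1$ for a rank-one projector is known in quantum theory; see \cite{JL}.
\end{remark}

\section{Conclusions}
A tridiagonal Laplacian $L$ has spectrum $\{0,1,\dots,1\}$ exactly when the symmetrization of $I-L$ is a rank-one projector. This fact and two explicit Jordan chains give the classification and the block sizes of \cite{DEP}, endpoint cases included. The same projector shows that an optimal network with no directed triangles has no feedback loop, except possibly one between two leaders.

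\end{document}
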